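# Learnability in Partial Monitoring: Infinite Action Sets and the Information Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which partial monitoring games admit sublinear regret when the actions, outcomes and signals all range over arbitrary sets. Regret is taken in the worst case over finite sets of outcomes, which is the usual minimax regret for finite or suitably compact action sets. Three independent conditions are necessary and together sufficient: *(a)* an information ratio is finite at every scale; *(b)* the game is learnable with full information; and *(c)* a bounded list containing good actions can be named in hindsight. When the signal consists of arbitrary side information and boundedly many action-dependent bits, it follows that a game is learnable if and only if it is learnable against i.i.d. outcomes and learnable with full information. The rates can combine very badly. There is such a game with stochastic regret $O(n^{2/3})$, full information regret $O(\sqrt n)$ and minimax regret $\Omega(n/\sqrt{\log n})$, which our upper bound matches up to a factor of $\sqrt{\log\log n}$.

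## 1 Introduction

Lattimore (2022) proved that, for games with finitely many actions, an information ratio determines the exponent of the minimax regret and i.i.d. outcomes attain this exponent. Both conclusions fail for infinite action sets. Threshold classifiers are easy to learn from i.i.d. data, yet an adversary can force linear regret even when everything is observed. We ask what takes the place of finiteness.

The natural candidate is learnability with full information, which is clearly necessary. The standard way to use this property is to replace the actions by finitely many experts that track them. Those experts read the past outcomes, and in partial monitoring the outcomes are hidden. Worse, the learner's beliefs about an old outcome may keep changing as new signals arrive.

We overcome this by arranging the difficult rounds in a tree and applying the full information guarantee twice, once across siblings and once along branches. Informally, the result is

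$$
\text{learnable}\iff\text{finite information ratio}\;+\;\text{learnable with full information}\;+\;\text{lists in hindsight}.
$$

The last condition involves no prediction and no selection. After the game has ended, the learner must name a bounded list from which an oracle can pick good actions. For a broad class of signal functions this follows from stochastic learnability, and then

$$
\text{learnable}\iff\text{learnable against i.i.d. outcomes}\;+\;\text{learnable with full information}.
$$

Both equivalences come from explicit bounds that do not depend on the number of actions or outcomes.

**Setting.** A game consists of an action set $\mathcal A$, a latent space $\mathcal Z$, a loss function $\mathcal L:\mathcal A\times\mathcal Z\to[0,1]$ and a signal function $\mathcal S:\mathcal A\times\mathcal Z\to\Sigma$, all known to the learner. The adversary fixes $z_1,\dots,z_n$ in advance. In round $t$ the learner draws $a_t$ from a finitely supported distribution that may depend on its history, and observes only $\sigma_t=\mathcal S(a_t,z_t)$. The regret is

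$$
\mathbb E\Big[\sum_{t=1}^n\mathcal L(a_t,z_t)\Big]-\inf_{a\in\mathcal A}\sum_{t=1}^n\mathcal L(a,z_t),
$$

and its minimax value is $\mathfrak R_n^\star$. The game is *learnable* if $\mathfrak R^\star_n=o(n)$.

Let $\mathfrak R_n^{\rm full}$ be the minimax regret when the signal is replaced by $z_t$ itself. Let $\mathfrak R_n^{\rm iid}$ be the minimax regret with the original signals when the outcomes are i.i.d. with an unknown law $x$ and the benchmark is $n\inf_a\mathbb E_{z\sim x}\mathcal L(a,z)$. Both are at most $\mathfrak R_n^\star$.

**Example 1 (one answer and one bit).** The actions form an infinite vocabulary, and each outcome specifies at most $s$ correct answers. The learner is shown one correct answer and is told whether its own was correct. In general no finite set of actions approximates the others, but the full information regret is $O(\sqrt{n\log 2s})$ (Kwon and Perchet, 2016). Corollary 3 shows that any game of this kind is learnable as soon as it is learnable against i.i.d. outcomes.

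**Important remark.** When $\mathcal Z$ is infinite, every minimax value in this article means the supremum of that value over the games obtained by restricting to a finite subset of $\mathcal Z$. Thus $\mathfrak R^\star_n$ is the worst-case Bayesian regret over finitely supported priors. This is the ordinary minimax regret if $\mathcal A$ is finite, or compact with losses and signals continuous in the action. Appendix C proves this and explains why a convention is needed otherwise.

It therefore suffices to prove our inequalities for finite $\mathcal Z$. We may take $\mathcal A$ finite too. Indeed, each action partitions $\mathcal Z$ according to its signal, and there are finitely many partitions. For each partition keep a finite $\eta$-net of the loss vectors of the actions that induce it. Any discarded action can be simulated by a retained one, so every per-round quantity below changes by at most $2\eta$, and $\eta$ is arbitrary. In a finite game optimal learners exist, and each is a deterministic function of its signals and a finite random seed.

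**Related work.** Learnability of finite games was characterised by Piccolboni and Schindelhauer (2001), and their rates by Bartók et al. (2014). Lattimore (2022) allowed infinite latent spaces. For infinite classes with full information, supervised online learning is governed by the Littlestone dimension and its scale-sensitive version (Littlestone, 1988; Ben-David et al., 2009; Rakhlin et al., 2015). Analogues are known for particular feedback models (for example, Daniely and Helbertal, 2013; Shao et al., 2026).

The information ratio is due to Russo and Van Roy (2016). It was brought to partial monitoring by Lattimore and Szepesvári (2019) and generalised by Lattimore and György (2021). Measuring information about a target other than the optimal action is an idea found in Dong and Van Roy (2018). The additive form used here is closely related to the decision-estimation coefficient of a convex class (Foster et al., 2021, 2022). That line of work, including Chen et al. (2024) and Chen and Rakhlin (2025), is the closest general theory. Its upper bounds pay for a count or a fractional cover of the actions or models, and these quantities can be infinite in Example 1. When losses are observed, statements close to our Theorem 4 can be assembled from those papers. The new content of that theorem concerns hidden losses.

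The step of our proof that follows a branch is modelled on the passage from thresholds to mistake trees (see Alon et al., 2019). An exponential price also appears when online learners are built from an optimisation oracle (Assos et al., 2023). In that setting the outcomes are observed, while here the price is statistical.

**Notation.** Let $[d]=\{1,\dots,d\}$, let $\mathscr P(X)$ be the finitely supported distributions on $X$, and put $\mathcal K=\mathscr P(\mathcal Z)$. A policy is an element of $\mathscr P(\mathcal A)$. The loss is extended bilinearly, and $\mathcal S(a,x)$ is the law of $\mathcal S(a,z)$ when $z\sim x$. Define

$$
\mathcal V_\star(x)=\inf_a\mathcal L(a,x),\qquad \Delta(\pi,x)=\mathcal L(\pi,x)-\mathcal V_\star(x).
$$

The squared Hellinger distance is $\mathrm H^2(p,q)=\sum_\sigma(\sqrt{p(\sigma)}-\sqrt{q(\sigma)})^2$. It is convex in each argument and satisfies $\|p-q\|_{\rm TV}^2\le \mathrm H^2(p,q)\le\mathrm{KL}(p,q)$.

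## 2 Lists, full information and the information ratio

For a prior $\mu\in\mathscr P(\mathcal K)$ with mean $\bar\mu\in\mathcal K$, let

$$
\Delta(\pi,\mu)=\sum_x\mu(x)\Delta(\pi,x),\qquad
\mathrm I(\pi,\mu)=\sum_{a,x}\pi(a)\mu(x)\,\mathrm{KL}\big(\mathcal S(a,x),\mathcal S(a,\bar\mu)\big).
$$

The second quantity is the usual mutual information. Put $\Delta_\star(\mu)=\inf_\pi\Delta(\pi,\mu)$. By linearity,

$$
\Delta_\star(\mu)=\mathcal V_\star(\bar\mu)-\sum_x\mu(x)\mathcal V_\star(x),\qquad
\Delta(\pi,\mu)=\Delta(\pi,\bar\mu)+\Delta_\star(\mu).\tag{1}
$$

We use the information ratio in its additive form,

$$
\Phi(\gamma)=\sup_\mu\inf_\pi\big(\Delta(\pi,\mu)-\gamma\,\mathrm I(\pi,\mu)\big),
$$

which is non-negative and non-increasing in $\gamma>0$.

The *list game* with parameters $(d,b,\ell)$ lasts for $bd$ rounds, divided into $b$ consecutive blocks of length $d$. The adversary fixes the outcomes in advance. The learner acts and observes signals as usual, but pays nothing. At the end it names $\ell$ actions $c_1,\dots,c_\ell$. Let $\Lambda(d,b,\ell)$ be the minimax value of

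$$
\frac1{bd}\,\mathbb E\Big[\sum_{\text{blocks }J}\ \min_{i\in[\ell]}\sum_{t\in J}\mathcal L(c_i,z_t)-\inf_a\sum_{t=1}^{bd}\mathcal L(a,z_t)\Big].
$$

Constant sequences show that $\Lambda\ge0$. It vanishes when $\ell\ge|\mathcal A|$, and also in every full information game.

**Theorem 2 (main theorem).** *For every game, every $\gamma>0$ and all integers $d\ge2$ and $n,b,\ell\ge1$,*

$$
\mathfrak R_n^\star\le n\Big(\Phi(\gamma)+\frac{2\mathfrak R_d^{\rm full}}d+\Lambda(d,b,\ell)\Big)+d^{bd}\,(2+\gamma b\log\ell).\tag{2}
$$

*Conversely, for all $m,d\ge1$,*

$$
\Phi(8000m)\le\frac{26\,\mathfrak R_m^{\rm iid}}m,\qquad \Lambda(d,m,m)\le\frac{\mathfrak R_m^\star}m.\tag{3}
$$

*Hence a game is learnable if and only if all of the following hold:*

*(a) $\Phi(\gamma)\to0$ as $\gamma\to\infty$;*

*(b) $\mathfrak R_d^{\rm full}=o(d)$;*

*(c) $\inf_{b,\ell}\Lambda(d,b,\ell)=0$ for every $d$.*

Necessity follows from (3) and $\max(\mathfrak R_m^{\rm iid},\mathfrak R_m^{\rm full})\le\mathfrak R_m^\star$. For sufficiency, choose $\gamma$ and $d$, then $b$ and $\ell$, and let $n\to\infty$ in (2). The inequalities are proved in Sections 3 and 4. Section 5 shows that no two of the conditions imply the third.

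**Games of finite width.** Say that a game has *width* at most $r$ if there is an action $a_0$ such that

$$
\big|\{\mathcal S(a,z):\mathcal S(a_0,z)=\sigma\}\big|\le r\qquad\text{for all }a\in\mathcal A,\ \sigma\in\Sigma.
$$

Games with action-independent signals or a fully revealing action have width one. If the signal is an arbitrary function of the outcome together with one of $r$ action-dependent symbols, then the width is at most $r$.

**Corollary 3.** *In a game of width at most $r<\infty$, for all $n,m\ge1$ and $d\ge2$,*

$$
\mathfrak R_n^\star\le n\Big(\frac{27\,\mathfrak R_m^{\rm iid}}m+\frac{2\mathfrak R_d^{\rm full}}d\Big)+d^d\,(2+8000\,m^2\log r).
$$

*In particular, $\mathfrak R_n^\star=o(n)$ if and only if $\mathfrak R_n^{\rm iid}=o(n)$ and $\mathfrak R_n^{\rm full}=o(n)$.*

*Proof.* Retain $a_0$ in the reduction to a finite game. By Theorem 2 it is enough to show that $\Lambda(d,1,r^m)\le\mathfrak R_m^{\rm iid}/m$.

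In the list game, play $a_0$ in all $d$ rounds. Then independently draw uniform indices $i_1,\dots,i_m\in[d]$, a uniform $\tau\in[m]$ and a seed for an optimal stochastic learner with horizon $m$. Simulate this learner on $z_{i_1},\dots,z_{i_m}$. At each step at most $r$ signals are consistent with what $a_0$ revealed, and we follow all of them. List the $\tau$th action of each of the at most $r^m$ runs.

One of these runs is the true one, in which the outcomes are i.i.d. from the empirical distribution $\hat x$ of $z_1,\dots,z_d$. Its $\tau$th action $c$ satisfies $\mathbb E\Delta(c,\hat x)\le\mathfrak R_m^{\rm iid}/m$. ∎

**Finitely many actions.** Lattimore (2022) measured information with the logarithmic barrier and asked whether mutual information also determines the exponent. A multiscale version of the first inequality in (3) answers this for the standard regret. Let

$$
\Psi^\lambda=\sup_\mu\inf_\pi\frac{\Delta(\pi,\mu)^\lambda}{\mathrm I(\pi,\mu)},\qquad\text{with }0/0=0.
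$$

**Theorem 4.** *For each $\lambda>2$ there is a constant $C_\lambda$, depending only on $\lambda$, with the following property. If a game with $k\ge2$ actions has $\mathfrak R_m^{\rm iid}\le Am^{1-1/\lambda}$ for all $m$, then for all $n$,*

$$
\Psi^\lambda\le(C_\lambda A)^\lambda\qquad\text{and}\qquad\mathfrak R_n^\star\le2C_\lambda A\,n^{1-1/\lambda}(\log k)^{1/\lambda}.
$$

The proof is in Appendix B, where the regret bound is derived from the bound on $\Psi^\lambda$. So for finite $k$ and $\lambda>2$, we have $\mathfrak R_n^\star=O(n^{1-1/\lambda})$ exactly when $\Psi^\lambda<\infty$.

## 3 Upper bound

The game is finite in this section and the next. The first lemma is the easy half of the dual formula for full information regret (Abernethy et al., 2009).

**Lemma 5.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_d$ be $\sigma$-algebras on a finite probability space, and let $Y_j$ be an $\mathcal F_j$-measurable element of $\mathcal K$. Then*

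$$
\sum_{j=1}^d\mathbb E\,\mathcal V_\star\big(\mathbb E[Y_j\mid\mathcal F_{j-1}]\big)\le\mathbb E\min_a\sum_{j=1}^d\mathcal L(a,Y_j)+\mathfrak R_d^{\rm full}.
$$

*Proof.* Given $Y_1,\dots,Y_d$, draw independent outcomes with these laws and feed them to an optimal full information learner. Its expected loss is at most the right-hand side. Conditionally on $Y_1,\dots,Y_d$, the law $\pi_j$ of its $j$th action depends only on $Y_1,\dots,Y_{j-1}$, and so is $\mathcal F_{j-1}$-measurable. Its expected loss in round $j$ is therefore $\mathbb E\mathcal L(\pi_j,\mathbb E[Y_j\mid\mathcal F_{j-1}])$, which is at least the $j$th term on the left. ∎

The second lemma is the argument of Russo and Van Roy, applied to an arbitrary piece of advice. We write $\mathbb I$ for conditional mutual information.

**Lemma 6.** *Let $Z_1,\dots,Z_n$ be drawn from a known prior, let $\omega$ be an independent finite seed known to the learner, and let $M$ be a function of $(\omega,Z_1,\dots,Z_n)$. Put $H_t=(\omega,a_1,\sigma_1,\dots,a_t,\sigma_t)$. However the learner played before round $t$, it has a policy for round $t$ such that every action $B$ determined by $(M,H_{t-1})$ satisfies*

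$$
\mathbb E[\mathcal L(a_t,Z_t)-\mathcal L(B,Z_t)]\le\Phi(\gamma)+\gamma\,\mathbb I(M;a_t,\sigma_t\mid H_{t-1}).
$$

*The information terms sum over $t$ to at most the entropy of $M$.*

*Proof.* Condition on $H_{t-1}$. Let $X$ be the law of $Z_t$ given $M$, and let $\mu$ be the law of $X$. Play a policy $\pi$ with $\Delta(\pi,\mu)\le\Phi(\gamma)+\gamma\mathrm I(\pi,\mu)$. The expected loss of $B$ is $\mathbb E\mathcal L(B,X)\ge\mathbb E\mathcal V_\star(X)$, so the expected difference is at most $\Delta(\pi,\mu)$. Since $a_t$ is conditionally independent of $(M,Z_t)$, the information gained about $M$ equals $\mathrm I(\pi,\mu)$. Now average over $H_{t-1}$. The last claim is the chain rule. ∎

*Proof of Theorem 2, upper bound.* By the minimax theorem it suffices to bound the Bayesian regret for an arbitrary prior on $Z_1,\dots,Z_n$. We construct an advisor that competes with the best action using a bounded number of signals and a bounded amount of advice (Steps 1 to 4). Lemma 6 then removes the advice (Step 5).

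**Step 1: Marking the rounds.** Let $A^\star$ be the best action in hindsight, and put

$$
h=bd,\qquad\varphi=\mathfrak R_d^{\rm full}/d,\qquad\Lambda=\Lambda(d,b,\ell),\qquad\theta=2\varphi+\Lambda.
$$

Fix an optimal learner for the list game, with a seed $\omega$ independent of the outcomes. Consider the complete $d$-ary tree of depth $h$. Its vertices are words over $[d]$, and the children of $u$ are $u1,\dots,ud$. Order the non-root vertices depth-first, with each vertex preceding its descendants. There are fewer than $2d^h$ of them.

We define a filtration inductively, starting from $\mathcal G_0=\sigma(\omega)$. In round $t$, let $B_t$ be a $\mathcal G_{t-1}$-measurable minimiser of $a\mapsto\mathbb E[\mathcal L(a,Z_t)\mid\mathcal G_{t-1}]$. *Mark* round $t$ if an unused vertex remains and

$$
\mathbb E\mathcal L(B_t,Z_t)>\mathbb E\mathcal L(A^\star,Z_t)+\theta.\tag{4}
$$

These expectations are unconditional, so the set of marked rounds is deterministic. If $t$ is unmarked, let $\mathcal G_t=\mathcal G_{t-1}$. If it is marked, take the first unused vertex $v$, set $t_v=t$, and enlarge the filtration as follows.

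- Let $Q_v$ be the next action of the list learner with seed $\omega$, after it has seen the signals $\mathcal S(Q_u,Z_{t_u})$ at the non-root proper ancestors $u$ of $v$. Add $\mathcal S(Q_v,Z_{t_v})$ to the filtration.
- If $v$ is a leaf, the list learner has now completed $h$ rounds along the branch to $v$ and names a list. For each block $J\subset[h]$, let $C_{v,J}$ be the member of this list with the smallest loss on the outcomes of the branch at depths in $J$. Let $M_v\in[\ell]^b$ record the positions of these actions in the list. Add $M_v$ to the filtration too.

Note that $C_{v,J}$ is $\mathcal G_{t_v}$-measurable. We claim that some vertex is never used. In Steps 2 to 4 we suppose that all are used and reach a contradiction.

**Step 2: Delayed beliefs.** For a non-root vertex $v$, let $\mathcal G_v^+=\mathcal G_{t_w}$, where $w$ is the last leaf in the subtree rooted at $v$. Let $Y_v\in\mathcal K$ be the conditional law of $Z_{t_v}$ given $\mathcal G_v^+$. This is the belief about the outcome at $v$ once the subtree of $v$ is finished. For a non-leaf $u$, including the root, let $\bar Y_u=\frac1d\sum_jY_{uj}$. Define the numbers

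$$
e(v)=\mathbb E\mathcal L(B_{t_v},Z_{t_v}),\qquad e^\star(v)=\mathbb E\mathcal L(A^\star,Z_{t_v}).
$$

**Step 3: Across siblings.** Fix a non-leaf $u$. Put $\mathcal F_0=\mathcal G_{t_{u1}-1}$ and $\mathcal F_j=\mathcal G_{uj}^+$ for $j\in[d]$. For $j\ge2$, the vertex $uj$ comes immediately after the subtree of its previous sibling, and the filtration changes only in marked rounds. Hence $\mathcal F_{j-1}=\mathcal G_{t_{uj}-1}$ for all $j\in[d]$.

By the tower rule, $\mathbb E[Y_{uj}\mid\mathcal F_{j-1}]$ is the conditional law against which $B_{t_{uj}}$ was optimised. Lemma 5 therefore gives

$$
\frac1d\sum_{j=1}^de(uj)\le\mathbb E\mathcal V_\star(\bar Y_u)+\varphi.\tag{5}
$$

**Step 4: Along a branch.** Let $U$ be a uniform leaf, independent of everything else, and let $U_i$ be its prefix of length $i$. Now use the filtration $\mathcal F_i=\sigma(\omega,Z_1,\dots,Z_n,U_i)$. Then $Y_{U_i}$ is $\mathcal F_i$-measurable and $\mathbb E[Y_{U_i}\mid\mathcal F_{i-1}]=\bar Y_{U_{i-1}}$. Apply Lemma 5 on each block $J$, and bound the minimum by its value at $C_{U,J}$:

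$$
\sum_{i=1}^h\mathbb E\mathcal V_\star(\bar Y_{U_{i-1}})\le h\varphi+\sum_J\sum_{i\in J}\mathbb E\mathcal L(C_{U,J},Y_{U_i}).\tag{6}
$$

Fix a leaf $v$ with prefixes $v_1,\dots,v_h$. Since $v$ lies in the subtree of each $v_i$, the action $C_{v,J}$ is $\mathcal G_{v_i}^+$-measurable. Therefore

$$
\mathbb E\mathcal L(C_{v,J},Y_{v_i})=\mathbb E\mathcal L(C_{v,J},Z_{t_{v_i}}).
$$

The times $t_{v_i}$ are deterministic, so the outcomes on this branch are independent of $\omega$. The guarantee of the list learner gives

$$
\sum_J\sum_{i\in J}\mathbb E\mathcal L(C_{v,J},Z_{t_{v_i}})
\le h\Lambda+\mathbb E\min_a\sum_{i=1}^h\mathcal L(a,Z_{t_{v_i}})
\le h\Lambda+\sum_{i=1}^he^\star(v_i).
$$

Average over $v$ and substitute into (6). Combining the result with (5) at $u=U_{i-1}$ shows that

$$
\sum_{i=1}^h\mathbb E[e(U_i)-e^\star(U_i)]\le h(2\varphi+\Lambda)=h\theta.
$$

By (4), every term on the left exceeds $\theta$. This contradiction proves the claim. Consequently, fewer than $2d^h$ rounds are marked, and (4) fails in every unmarked round.

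**Step 5: Removing the advice.** Let $M$ collect the variables $M_v$ of all used leaves. It is a function of $(\omega,Z_1,\dots,Z_n)$ with entropy at most $bd^h\log\ell$.

Our learner draws $\omega$ and computes the marked rounds from the prior. In round $t_v$ it plays $Q_v$. It can do so because $Q_v$ depends only on $\omega$ and the signals of earlier marked rounds. In an unmarked round it plays the policy from Lemma 6.

The action $B_t$ is determined by $(M,H_{t-1})$. So in an unmarked round,

$$
\mathbb E[\mathcal L(a_t,Z_t)-\mathcal L(A^\star,Z_t)]\le\theta+\Phi(\gamma)+\gamma\,\mathbb I(M;a_t,\sigma_t\mid H_{t-1}).
$$

Each marked round costs at most one. Summing over $t$ proves (2). ∎

## 4 Lower bounds

We now prove (3). The chain rule for relative entropy produces a divergence in the wrong direction for mutual information, so we pass through the Hellinger distance. Write

$$
\mathrm h_\pi(x,y)=\sum_a\pi(a)\,\mathrm H^2\big(\mathcal S(a,x),\mathcal S(a,y)\big).
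$$

This is convex in $x$, and $\sum_x\mu(x)\mathrm h_\pi(x,\bar\mu)\le\mathrm I(\pi,\mu)$.

Fix a learner with horizon $m$. Let $\mathbb P_x$ be the law of its history when the outcomes are i.i.d. from $x$, and let $\hat\pi$ be the empirical distribution of its actions. The next lemma is proved in Appendix A.

**Lemma 7.** *If $\pi=\mathbb E_y\hat\pi$ and $8000\,m\,\mathrm h_\pi(x,y)\le1$, then $\mathbb P_y(E)\le\mathbb P_x(E)+1/10$ for every event $E$.*

This yields a random policy that is usually good at each $x$ near $y$. The following lemma finds a single policy that is good at all such $x$, at no cost in the number of actions.

**Lemma 8.** *Suppose that $\mathfrak R_m^{\rm iid}\le m\epsilon$, and let $y\in\mathcal K$. There are policies $\pi$ and $\rho$ such that $\Delta(\pi,y)\le\epsilon$ and*

$$
\Delta(\rho,x)\le25\epsilon\quad\text{for all }x\in N=\{x\in\mathcal K:8000\,m\,\mathrm h_\pi(x,y)\le1\}.
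$$

*Proof.* Take an optimal stochastic learner and let $\pi=\mathbb E_y\hat\pi$, so that $\Delta(\pi,y)\le\epsilon$. The set $N$ is convex. By Markov's inequality under $\mathbb P_x$ and Lemma 7,

$$
\mathbb P_y\big(\Delta(\hat\pi,x)>10\epsilon\big)\le1/5\qquad\text{for all }x\in N.\tag{7}
$$

A union bound shows that $\Delta_\star(\nu)\le10\epsilon$ whenever $\nu$ is supported on at most two points of $N$.

Let $D=\sup_{\mu\in\mathscr P(N)}\Delta_\star(\mu)\le1$, and fix $\mu\in\mathscr P(N)$. Averaging (7) over $\mu$ gives a realisation of $\hat\pi$ for which $G=\{x:\Delta(\hat\pi,x)\le10\epsilon\}$ has $\mu(G)\ge4/5$. Let $\nu$ put masses $\mu(G)$ and $\mu(G^c)$ on the two conditional means, which lie in $N$. By (1), omitting any term of zero mass,

$$
\Delta_\star(\mu)=\Delta_\star(\nu)+\mu(G)\Delta_\star(\mu(\cdot\mid G))+\mu(G^c)\Delta_\star(\mu(\cdot\mid G^c))\le10\epsilon+10\epsilon+D/5.
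$$

Hence $D\le25\epsilon$. The map $(\rho,\mu)\mapsto\Delta(\rho,\mu)$ is bilinear and the set of policies is compact. The minimax theorem gives $\min_\rho\sup_{x\in N}\Delta(\rho,x)=D$. ∎

*Proof of Theorem 2, lower bounds.* Given $\mu$, apply Lemma 8 with $y=\bar\mu$ and $\epsilon=\mathfrak R_m^{\rm iid}/m$. By (1) and Markov's inequality,

$$
\Delta(\pi,\mu)\le\epsilon+\Delta(\rho,\mu)\le26\epsilon+\mu(N^c)\le26\epsilon+8000\,m\,\mathrm I(\pi,\mu).
$$

This is the first inequality in (3).

For the second, consider the list game with $m$ blocks, and let $x_j$ be the empirical distribution of block $j$. Run an optimal learner for the original game with horizon $m$. Play its $j$th action $c_j$ throughout block $j$, and return to it the signal from one uniformly chosen round of that block. This learner faces independent outcomes with laws $x_1,\dots,x_m$, so

$$
\mathbb E\sum_j\mathcal L(c_j,x_j)\le\min_a\sum_j\mathcal L(a,x_j)+\mathfrak R_m^\star.
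$$

Naming the list $c_1,\dots,c_m$ completes the proof. ∎

## 5 Exotic games

Condition (a) fails alone for matching pennies with no feedback. Condition (b) fails alone for threshold classifiers on $[0,1]$ with full information, where (a) follows from (3). The next theorem shows that (c) can fail alone, and that the exponential term in Corollary 3 is unavoidable.

**Theorem 9.** *There are countable games with the following properties.*

*(i) The first has width at most two, $\mathfrak R_n^{\rm iid}=O(n^{2/3})$ and $\mathfrak R_n^{\rm full}=O(\sqrt n)$, while $\mathfrak R_n^\star\ge n/(2\sqrt{\log_22n})$ for all $n$.*

*(ii) The second has $\mathfrak R_n^{\rm iid}=O(n^{3/4})$ and $\mathfrak R_n^{\rm full}=O(\sqrt n)$, while $\mathfrak R_n^\star\ge n/2$ for all $n$.*

For comparison, take any game of finite width with $\mathfrak R_n^{\rm full}=O(\sqrt n)$ and $\mathfrak R_n^{\rm iid}=O(n^p)$ for some $p<1$. Corollary 3 with $m=\lceil n^{1/4}\rceil$ and $d=\lfloor\log n/(4\log\log n)\rfloor$ gives

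$$
\mathfrak R_n^\star=O\Big(n\sqrt{\frac{\log\log n}{\log n}}\Big).
$$

*Proof.* **Step 1: The games.** For $N\ge1$, let $T_N$ be the complete tree of depth $N$ with branching factor $2N$. The actions are the non-root vertices of all these trees. An outcome is a pair $(u,w)$, where $w$ is a leaf and $u$, called the *top*, is a non-root ancestor of $w$ or $w$ itself. An action *hits* $(u,w)$ if it lies on the path from $u$ to $w$, endpoints included.

In the first game, a hit in $T_N$ has loss $1-\kappa_N$, where $\kappa_N=(\log_22N)^{-1/2}$, and a miss has loss one. The learner observes $u$ and whether it hit.

In the second game, the loss of $a$ is $\mathbf 1\{a\ne w\}$. The learner observes $u$, and also observes $w$ if it hit.

**Step 2: The adversary.** For horizon $n$, choose a uniform leaf $w$ of $T_n$ and play $(u_t,w)$ in round $t$, where $u_t$ is the ancestor of $w$ at depth $t$. The action $w$ has the smallest possible loss in every round.

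Fix a deterministic learner. Let $a_t'$ be the action it would take after seeing $u_1,\dots,u_{t-1}$ and nothing but misses. This is a function of $u_{t-1}$. It can hit only if it lies in the subtree of $u_t$, which has probability at most $1/(2n)$. So with probability at least $1/2$ none of $a_1',\dots,a_n'$ hits, and on this event the learner really does miss in every round. Both lower bounds follow.

**Step 3: Stochastic outcomes.** We use the fact that a stochastic bandit with $j$ arms and losses in $[0,1]$ has minimax regret $O(\sqrt{jn})$ (Audibert and Bubeck, 2009).

In the first game, record the tops of the first $j$ outcomes and then run a bandit algorithm on them. Let $a^\star$ be optimal. Among the recorded outcomes that $a^\star$ hits, let $U$ be the deepest top, or any recorded top if there is no such outcome. If $a^\star$ hits a fresh outcome and $U$ misses it, then the fresh outcome has the strictly deepest top among those of the $j+1$ outcomes that $a^\star$ hits. By exchangeability this has probability at most $1/(j+1)$. The regret is $O(j+n/j+\sqrt{jn})$, and we take $j=\lceil n^{1/3}\rceil$.

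In the second game, let the most likely leaf $w^\star$ have probability $\alpha$. Spend $j$ pairs of rounds as follows: observe the top in the first round and play it in the second. A pair reveals $w^\star$ if both outcomes have this leaf and the first top is at least as deep as the second. This has probability at least $\alpha^2/2$. Then run a bandit algorithm on the revealed leaves, whose losses are observed when they are played. Missing $w^\star$ costs at most $\alpha$ per round, and $\alpha e^{-j\alpha^2/2}\le j^{-1/2}$. The regret is $O(j+n/\sqrt j+\sqrt{jn})$, and we take $j=\lceil\sqrt n\rceil$.

**Step 4: Full information.** A finite set of outcomes involves finitely many trees. Work with the gains $1-\mathcal L$. Mirror descent on the simplex has regret at most $G\sqrt n$ if the regulariser takes values in $[0,1/2]$ and is $1$-strongly convex for a norm whose dual is at most $G$ on the gain vectors.

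In the second game the gains are standard basis vectors, so $\frac12\|\pi\|_2^2$ gives $G=1$.

In the first game we follow the treatment of sparse gains by Kwon and Perchet (2016). Let $q_N=1+\log_22N$, let $p_N\in(1,2]$ be its conjugate exponent, and let $\pi^N$ be the restriction of $\pi$ to $T_N$. The regulariser $\frac12\sum_N\|\pi^N\|_{p_N}^2$ is $1$-strongly convex for the norm whose squared dual is $\sum_N(q_N-1)\|g^N\|_{q_N}^2$. A gain vector is supported on at most $N$ vertices of a single tree $T_N$. Its squared dual norm is therefore at most $(q_N-1)\kappa_N^2N^{2/q_N}\le4$. ∎

## 6 Discussion

With finitely many actions, a stochastic regret bound transfers to the adversarial setting with the same exponent. With arbitrary actions and finite width, learnability transfers exactly when the full information game is learnable, but the horizon needed can grow exponentially. Without finite width there is a further obstruction. In Theorem 9(ii), the action needed to inspect an outcome is revealed only once that outcome has passed.

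**The exponential term.** Theorem 9(i) shows that $d^d$ in Corollary 3 cannot be replaced by $2^{o(d)}$. We do not know whether $2^{O(d)}$ suffices, which would remove the factor of $\sqrt{\log\log n}$.

**Other questions.** Our upper bound is obtained by duality and concerns oblivious adversaries. An explicit algorithm and a characterisation for adaptive adversaries would both be valuable. The proof also uses the fact that $\mathcal V_\star$ is both the best achievable one-round loss and the benchmark, since this is what joins (5) to (6). Rustichini's regret with infinite action sets is therefore not covered.

## Appendix A: Proof of Lemma 7

The argument is a Hellinger version of the stopping argument of Lattimore (2022). Related chain rules appear in Foster et al. (2021).

Let $e_t=\mathrm H^2(\mathcal S(a_t,x),\mathcal S(a_t,y))$ and $\delta=1/400$. Abort the interaction after choosing $a_t$, and before seeing $\sigma_t$, the first time that $e_1+\dots+e_t>\delta$. Since $\mathbb E_y\sum_{t=1}^me_t=m\,\mathrm h_\pi(x,y)\le1/8000$, the probability of aborting under $y$ is at most $1/20$.

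Let $\mathbb P_x'$ and $\mathbb P_y'$ be the laws of the stopped history. Let $\mathbb Q$ be its law when each observed signal is instead drawn with probability proportional to $\sqrt{\mathcal S(a_t,x)\mathcal S(a_t,y)}$. The normalising constant is $1-e_t/2$. Thus

$$
\sum_{\text{histories}}\sqrt{\mathbb P_x'\mathbb P_y'}=\mathbb E_{\mathbb Q}\prod_{t:\,\sigma_t\text{ observed}}(1-e_t/2)\ge1-\delta/2.
$$

It follows that $\mathrm H^2(\mathbb P_x',\mathbb P_y')\le\delta$ and $\|\mathbb P_x'-\mathbb P_y'\|_{\rm TV}\le1/20$. Finally,

$$
\mathbb P_y(E)\le\mathbb P_y(E,\text{ no abort})+\tfrac1{20}\le\mathbb P_x(E,\text{ no abort})+\tfrac1{10}\le\mathbb P_x(E)+\tfrac1{10}.\qquad∎
$$

## Appendix B: Proof of Theorem 4

We may assume that $\mathcal Z$ is finite. Fix $\mu$, and put $y=\bar\mu$ and $p=1-1/\lambda>1/2$.

**Step 1: Chaining over horizons.** Let $m_j=2^j$ and $\epsilon_j=Am_j^{p-1}$. For $j\ge1$, take $\pi_j$ and $\rho_j$ from Lemma 8 with horizon $m_j$, and put $\beta_j(x)=8000\,m_j\,\mathrm h_{\pi_j}(x,y)$. Let $\rho_0$ be an optimal policy for horizon one, so that $\Delta(\rho_0,x)\le A$ for all $x$. We claim that

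$$
\Delta(\rho_j,x)\le25\epsilon_j+50\sum_{i=1}^j\epsilon_{i-1}\beta_i(x)\qquad\text{for all }x\in\mathcal K.\tag{8}
$$

This is clear if $j=0$ or $\beta_j(x)\le1$. Otherwise, let $\beta=\beta_j(x)$ and $x'=y+(x-y)/\beta$. Convexity gives $\beta_j(x')\le1$. The affine function $g=\mathcal L(\rho_j,\cdot)-\mathcal L(\rho_{j-1},\cdot)$ therefore satisfies $g(x')\le25\epsilon_j$ and $g(y)\ge-25\epsilon_{j-1}$. Hence

$$
g(x)=\beta g(x')-(\beta-1)g(y)\le50\beta\epsilon_{j-1}-25\epsilon_{j-1}.
$$

Since $\Delta(\rho_j,x)=\Delta(\rho_{j-1},x)+g(x)$, the claim follows by induction.

**Step 2: Mixing the policies.** For $m=m_j$ with $j\ge1$, let $W=\sum_{i=1}^jm_i^p$, which lies in $[m^p,4m^p]$, and let $\pi=\sum_{i=1}^jm_i^p\pi_i/W$. Then

$$
\Delta(\pi,y)\le\frac AW\sum_{i=1}^jm_i^{2p-1}\le\frac{Am^{p-1}}{1-2^{1-2p}}.
$$

Average (8) over $\mu$, and use $\epsilon_{i-1}m_i\le2Am_i^p$ together with (1). For some $A'\ge A$ with $A'/A$ depending only on $\lambda$, we obtain

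$$
\Delta(\pi,y)\le A'm^{p-1},\qquad\Delta(\pi,\mu)\le A'm^{p-1}+A'm^p\,\mathrm I(\pi,\mu).\tag{9}
$$

**Step 3: The ratio and the regret.** If $\Delta_\star(\mu)=0$, the ratio at $\mu$ vanishes. Otherwise, take the smallest $m\in\{2,4,\dots\}$ with $A'm^{p-1}\le\Delta_\star(\mu)/2$. Minimality and $\Delta_\star(\mu)\le A$ imply that $\Delta_\star(\mu)\le4A'm^{p-1}$. By (1) and (9),

$$
\Delta(\pi,\mu)\le5A'm^{p-1}\qquad\text{and}\qquad\Delta(\pi,\mu)\le2A'm^p\,\mathrm I(\pi,\mu).
$$

As $(1-p)(\lambda-1)=p$, these give $\Delta(\pi,\mu)^\lambda\le(5A')^\lambda\,\mathrm I(\pi,\mu)$. This proves the bound on $\Psi=\Psi^\lambda$.

For any $u>0$ and $I\ge0$ we have $(\Psi I)^{1/\lambda}\le(\Psi u)^{1/\lambda}(1+I/u)$. So $\Phi(\gamma)\le(\Psi u)^{1/\lambda}$ at $\gamma=(\Psi u)^{1/\lambda}/u$. Lemma 6 with $M=B=A^\star$ and the minimax theorem give $\mathfrak R_n^\star\le n\Phi(\gamma)+\gamma\log k$. Taking $u=(\log k)/n$ completes the proof. ∎

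## Appendix C: Compact action sets

Suppose that $\mathcal A$ is a compact Hausdorff space and that, for each $z$, the map $\mathcal L(\cdot,z)$ is continuous and $\mathcal S(\cdot,z)$ is locally constant. No uniformity in $z$ is required, so the loss vectors need not be totally bounded. We follow Lattimore and Szepesvári (2019).

Deterministic learners are maps from signal histories to $\mathcal A$, and they form a compact space in the product topology. The regret against a fixed sequence is continuous on this space, because each signal is locally constant and each action is therefore locally a fixed coordinate. Let randomised learners be the Radon probability measures on this space, which form a weak* compact convex set.

Fan's (1953) theorem permits exchanging the minimum and supremum of a convex–concave function that is continuous in a compact minimising variable. Hence the minimax regret over all of $\mathcal Z^n$ equals the worst-case Bayesian regret over finitely supported priors, which is $\mathfrak R_n^\star$.

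Without compactness the exchange can fail. Let the learner choose an integer $i$ and guess a hidden bit. The outcome consists of that bit and an integer $j$. The learner always sees $j$, and sees the bit only if $i\ge j$. This game is learnable with full information, against i.i.d. outcomes, and on every finite set of outcomes. But against any given learner, a rapidly growing sequence of integers keeps the bit hidden with high probability. Allowing $i=\infty$ makes the action set compact and removes the discrepancy.
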